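# One Random Direction Suffices for Constrained Zeroth-Order Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random-subspace SQP controls $m$ black-box constraints by solving their linearization inside a sampled subspace, and its guarantees require more than $m$ directions per step. We show that one direction suffices, whatever the value of $m$, and we determine what is lost by using so few. Our method makes one evaluation per iteration, uses $O(n+m)$ memory for $n$ variables, and solves no subproblem. On smooth nonconvex problems with a feasible start and uniformly independent constraint gradients, every iterate satisfies the inequalities exactly and the equalities to a tolerance $\eta\le\varepsilon$. An $\varepsilon$-KKT point is reached in $O((n+m)/\varepsilon^2+\sqrt m/(\eta\varepsilon))$ evaluations. The second term is unavoidable for every method that moves in subspaces of dimension $d\le m/2$ drawn independently of the problem. For linear constraints we find the optimal trade-off between speed and violation with sharp constants. The best progress per direction is $\eta/\sqrt{m-d-1}$ under a mean-square tolerance, and $(1+o(1))\,\eta/(\pi\sqrt m)$ under a hard tolerance when $d=o(m)$.

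## I. Introduction

This paper concerns the problem
$$\min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad h(x)=0,\ \ g(x)\le 0,$$
with $m$ constraints, when the only available operation is to evaluate $f$, $h$ and $g$ at a point. This is the situation when they are outputs of a simulator or a physical plant. The iterates are then often put to use, so they should stay nearly feasible throughout the run.

Without constraints, one random direction per iteration yields an $\varepsilon$-stationary point in $O(n/\varepsilon^2)$ evaluations [4]. With constraints, the literature offers two options. Primal–dual and augmented Lagrangian methods have cheap steps, but their bounds for nonconvex constraints scale as $\varepsilon^{-3}$ and their iterates need not be feasible [5], [6]. Methods that solve the linearized constraints control feasibility well, but they need many directions. The random-subspace SQP method of Zhang and Zardini [1] is analyzed for subspace dimension $d\gtrsim m\log(n/m)$ and exact directional derivatives. The feedback-linearization method of [2] uses batches of order $m\log n$. The method of [3] needs $d$ to exceed the number of active constraints.

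There is a geometric reason for this requirement. A random subspace of dimension $d\le m$ contains no nonzero direction tangent to $m$ equality constraints, so every step in it disturbs them. This raises a question: how many directions does a step really need, and what is the price of using fewer than $m$?

Our answer is that the disturbances need not be cancelled within a step. They can be balanced across steps. We introduce *zeroth-order balanced random-line search* (ZO-BRL). It tries one Gaussian step and keeps it if a Lagrangian decreases and a barrier of the constraint values stays below a fixed level. The same evaluation is used to update the multipliers.

We prove three results.

1. **One direction suffices** (Theorems 3 and 4). For equality constraints, ZO-BRL keeps all violations below $\eta$ and reaches stationarity $\varepsilon$ in
$$O\!\left(\frac{n}{\varepsilon^2}+\frac{\sqrt m}{\eta\,\varepsilon}\right)\tag{1}$$
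evaluations, with finite-difference errors included. For $\eta\ge\varepsilon\sqrt m/n$ this is the unconstrained rate, even if $m$ is proportional to $n$. Inequalities can be kept exactly feasible.
2. **The price is unavoidable** (Theorem 5). Any method that moves in $d$-dimensional subspaces drawn independently of the problem needs on the order of $\sqrt{m-d-1}/(\eta\varepsilon)$ directions. In particular, $d=m/2$ is no more efficient than $d=1$.
3. **The exact price** (Theorem 6). For linear constraints we compute the optimal speed. With a hard tolerance this is Rechenberg's corridor model [8], where the classical evolution strategy advances by order $\eta/m$ per trial. The optimum is asymptotically $\eta/(\pi\sqrt m)$.

Several ingredients come from earlier work. Our barrier is a variant of the potential that Bansal and Spencer [9] used to balance random vectors online. Smirnov and Vershynin [10] confine a random walk to a convex body by discarding steps, using the Dirichlet ground state as a stationary density; we borrow that density in Theorem 6. Neither paper has an objective or nonlinear constraints. Our merit function is built on Fletcher's multiplier function [11], and the multiplier update is the least-mean-squares rule [12]. Lagrangian acceptance tests appear in evolution strategies [13].

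The results have two limits. We assume a feasible start and uniform linear independence of the nearly active gradients, whereas [1] allows an infeasible start and uses a Mangasarian–Fromovitz condition. Also, the lower bound does not apply to methods that build their directions from earlier evaluations.

## II. Preliminaries

Unmarked norms are Euclidean or operator norms. One *evaluation* returns the objective and all constraint values at one point. Following [1], for $\mu\ge0$ we set
$$\texttt{KKT-gap}(x;\lambda,\mu)=\max\big\{\|\nabla f+J_h^\top\lambda+J_g^\top\mu\|,\ \|h\|_\infty,\ \|[g]_+\|_\infty,\ \|\mu\odot g\|_\infty\big\}.$$
Inequalities are reduced to equalities in Section IV-D. Elsewhere we consider
$$\min f(x)\quad\text{s.t.}\quad h(x)=0,\qquad h:\mathbb R^n\to\mathbb R^m,$$
and write $J=J_h$. A point is *$\eta$-feasible* if $\|h(x)\|_\infty\le\eta$.

### A. Least-Squares Multipliers

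Let $\mathcal L(x,\lambda)=f(x)+\lambda^\top h(x)$ and $r(x,\lambda)=\nabla f(x)+J(x)^\top\lambda$. When $J(x)$ has full row rank, define
$$\lambda^*(x)=\arg\min_\lambda\|r(x,\lambda)\|,\qquad p(x)=r(x,\lambda^*(x)).$$
Thus $p(x)$ is the projection of $\nabla f(x)$ onto $\ker J(x)$. At a feasible point, the proximal SQP step is a positive multiple of $-p(x)$. We call $x$ *$\varepsilon$-stationary* if $\|p(x)\|\le\varepsilon$.

### B. Oblivious Subspace Methods

**Definition 1.** An *oblivious $d$-subspace method* draws subspaces $S_0,S_1,\dots$ of dimension at most $d$, whose joint law does not depend on the problem, and produces iterates $x_{t+1}\in x_t+S_t$. The choice of the step within $S_t$ is unrestricted. The method *solves* a problem in $T$ iterations if, with probability at least $2/3$, all of $x_0,\dots,x_T$ are $\eta$-feasible and it outputs one of them that is $\varepsilon$-stationary.

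The class contains the methods of [1] and [2], with a rejected subspace counted as a zero step. It contains every method that steps along a two-point gradient estimate of a penalty, barrier or Lagrangian built from $d$ random directions, with any dual update. It also contains cyclic and random coordinate search.

### C. Gaussian Subspaces

Let $c\in\mathbb R^k$ and $B\in\mathbb R^{m\times k}$ have independent standard normal entries, with $k\le m-2$. Put $q=B(B^\top B)^{-1}c$. Then $q$ lies in the range of $B$, $\mathbb Eq=0$, and
$$c^\top\alpha=q^\top B\alpha\ \ \text{for all }\alpha,\qquad \|q\|^2\sim\frac{\chi^2_k}{\chi^2_{m-k+1}},\qquad \mathbb E\|q\|^2=\frac{k}{m-k-1},\tag{2}$$
where the two chi-square variables are independent [15, Thm. 3.2.12]. The range of $B$ is a uniformly random $k$-dimensional subspace.

## III. Zeroth-Order Balanced Random-Line Search (ZO-BRL)

Define the barrier
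$$\Psi(z)=\sum_{i=1}^m(1-z_i^2)^{-2}\quad\text{if }\|z\|_\infty<1,\qquad \Psi(z)=\infty\ \text{ otherwise}.$$

**Algorithm 1 (ZO-BRL).** *Input:* a feasible $x_0$, step $\delta$, width $w$, gain $\theta$ and radius $\Lambda$. Set $\lambda_0=0$. For $t=0,1,\dots,T-1$:

1. Draw $u_t\sim\mathcal N(0,I_n)$ and evaluate at $x_t'=x_t+\delta u_t$.
2. Form
$$\hat a_t=\frac{h(x_t')-h(x_t)}{\delta},\qquad \hat y_t=\frac{f(x_t')-f(x_t)}{\delta}+\lambda_t^\top\hat a_t .$$
3. If $\hat y_t<0$ and $\Psi(h(x_t')/w)\le16m$, set $x_{t+1}=x_t'$. Otherwise set $x_{t+1}=x_t$.
4. Let $\lambda_{t+1}$ be the projection of $\lambda_t-\theta\hat y_t\hat a_t$ onto $\{\|\lambda\|\le\Lambda\}$.

*Output:* $(x_t,\lambda_t)$ for a uniformly random $t<T$.

An iteration costs one evaluation and $O(n+m)$ arithmetic operations. Since $\Psi(0)=m$, every iterate satisfies
$$\Psi(h(x_t)/w)\le16m,\qquad\text{and hence}\qquad\|h(x_t)\|_\infty<w.\tag{3}$$
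The barrier test keeps the constraint values away from the edges of the box $[-w,w]^m$, where almost every random step would be rejected.

### A. Merit Function

Progress is measured by
$$\Phi(x)=\mathcal L(x,\lambda^*(x)),$$
which the algorithm never computes. A single accepted step may increase $\Phi$. We control its expected change over blocks of iterations whose length is proportional to $m$.

## IV. Convergence Analysis

**Assumption 1 (Smoothness).** On $\mathbb R^n$, $\nabla f$ is $\ell_f$-Lipschitz with $\ell_f>0$, and $J$ is $\ell_h$-Lipschitz.

**Assumption 2 (Regularity).** We have $h(x_0)=0$, and at every $\eta$-feasible $x$,
$$f(x)\ge f(x_0)-\Delta,\qquad\|\nabla f(x)\|\le H_f,\qquad\sigma^2I\preceq J(x)J(x)^\top\preceq H^2I,$$
where $\sigma>0$.

Put $\chi=H/\sigma$, $\Lambda=H_f/\sigma$ and $L=\ell_f+\Lambda\ell_h$. At $\eta$-feasible points, $\|\lambda^*(x)\|\le\Lambda$ and $\|p(x)\|\le H_f$. The map $r(\cdot,\lambda)$ is $L$-Lipschitz whenever $\|\lambda\|\le\Lambda$.

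For a target $\varepsilon\le H_f$, we choose
$$\theta=\frac{\kappa_1}{mH^2},\qquad\delta=\kappa_2\min\Big\{\frac{\varepsilon}{L(n+\chi^2m)},\ \frac{\eta}{\chi H\sqrt m}\Big\},\qquad w=3\cdot10^4\,\chi H\delta\sqrt m.\tag{4}$$
Here $\kappa_1,\kappa_2\in(0,1)$ are small universal constants, and $\kappa_1$ is fixed first. The letter $C$ denotes universal constants that do not depend on $\kappa_1$ or $\kappa_2$. We have not optimized any of them.

The block length and the error level are
$$W=\lceil2/(\theta\sigma^2)\rceil,\qquad\nu=L\delta(n+W).$$
We have $\chi^2m\le W\le3\chi^2m/\kappa_1$, so $\nu\le3\kappa_2\varepsilon/\kappa_1$. We take $\kappa_2$ small enough that $\nu\le\varepsilon/16$ and $w\le\eta/2$. By (3), Assumption 2 then applies at every iterate.

Write $J_t=J(x_t)$, $r_t=r(x_t,\lambda_t)$, and
$$P_t=\|p(x_t)\|,\qquad e_t=\sigma\|\lambda_t-\lambda^*(x_t)\|.$$
Let $\mathbb E_t$ denote expectation given $u_0,\dots,u_{t-1}$. By Assumption 1,
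$$\hat a_t=J_tu_t+\xi_t,\qquad\hat y_t=r_t^\top u_t+\omega_t,$$
with $\|\xi_t\|\le\ell_h\delta\|u_t\|^2/2$ and $|\omega_t|\le L\delta\|u_t\|^2/2$. Since $(\mathbb E\|u_t\|^8)^{1/4}\le4n$ and $\ell_h\le L\sigma/H_f$,
$$(\mathbb E_t\|\xi_t\|^4)^{1/4}\le2\sigma\nu/H_f,\qquad(\mathbb E_t\,\omega_t^4)^{1/4}\le2\nu.\tag{5}$$

### A. Acceptance Rate

**Theorem 1 (Dimension-free acceptance probability).** Given the past, there is an event $\mathcal G_t$, determined by $J_tu_t$ and of probability at least $1/10$, such that $\Psi(h(x_t')/w)\le16m$ on $\mathcal G_t\cap\{\|\xi_t\|\le\sigma/2\}$.

*Proof.* Let $z=h(x_t)/w$, $b=J_tu_t$ and $\gamma=\delta/w=\sigma/(3\cdot10^4H^2\sqrt m)$. Then $h(x_t')/w=z+y$ with $y=\gamma(b+\xi_t)$. Put $s_i=1-z_i^2$ and $S=(\sum_is_i^{-6})^{1/2}$. By (3) and Cauchy–Schwarz,
$$\sum_is_i^{-2}\le16m,\qquad\sum_is_i^{-4}\le4S\sqrt m.$$
Let $\mathcal G_t$ be the event that
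$$\nabla\Psi(z)^\top b\le-\sigma\|\nabla\Psi(z)\|,\qquad\sum_i\frac{b_i^2}{s_i^2}\le640H^2m,\qquad\sum_i\frac{b_i^2}{s_i^4}\le160H^2S\sqrt m.$$
The variable $\nabla\Psi(z)^\top b$ is a centered Gaussian with standard deviation at least $\sigma\|\nabla\Psi(z)\|$. So the first condition has probability at least $0.158$. Since $\mathbb E_tb_i^2\le H^2$, Markov's inequality shows that each of the other two fails with probability at most $1/40$. Hence $\mathcal G_t$ has probability at least $1/10$.

On $\mathcal G_t\cap\{\|\xi_t\|\le\sigma/2\}$, the triangle inequality gives
$$\Big(\sum_i\frac{y_i^2}{s_i^2}\Big)^{1/2}\le28\gamma H\sqrt m\le\frac15,\qquad\sum_i\frac{y_i^2}{s_i^4}\le187\gamma^2H^2S\sqrt m.$$
In particular $|y_i|\le s_i/5$, so $1-(z_i+\tau y_i)^2\ge s_i/2$ for all $\tau\in[0,1]$. If $\Psi(z)\le4m$, this already gives $\Psi(z+y)\le4\Psi(z)\le16m$.

Suppose instead that $\Psi(z)>4m$. Hölder's inequality gives $S^2\ge\Psi(z)^3/m^2\ge64m$, and then $\sum_is_i^{-5}\le S^{5/3}m^{1/6}\le S^2/2$. Therefore
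$$\|\nabla\Psi(z)\|^2=16\sum_i(1-s_i)s_i^{-6}\ge8S^2.$$
The second derivative of $(1-v^2)^{-2}$ is at most $24(1-v^2)^{-4}$. Taylor's theorem now yields
$$\Psi(z+y)-\Psi(z)\le-\frac{\gamma\sigma}{2}\|\nabla\Psi(z)\|+192\sum_i\frac{y_i^2}{s_i^4}\le\gamma\sigma S\Big(-\sqrt2+\frac{192\cdot187}{3\cdot10^4}\Big)<0.\qquad\blacksquare$$

### B. Descent of the Merit Function

The event $\mathcal G_t$ depends only on the component of $u_t$ normal to the constraints. The tangential component remains free to produce descent.

**Theorem 2 (Decrease over a block).** For every $s\ge0$,
$$\mathbb E_s\Phi(x_{s+W})-\Phi(x_s)\le\delta W\Big(-\frac{P_s}{26}+3e_s+C(\sqrt{\kappa_1}P_s+\nu)\Big).$$

*Proof.* Fix $\bar\lambda=\lambda^*(x_s)$. For $s\le t\le s+W$ define
$$D_t=L\|x_t-x_s\|,\qquad R_t=\|J_t^\top(\lambda_t-\bar\lambda)\|.\tag{6}$$
These quantities are bounded in Lemma 1 of the Appendix. Let $I_t$ be the indicator that step $t$ is accepted. Then
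$$\mathcal L(x_{t+1},\bar\lambda)-\mathcal L(x_t,\bar\lambda)=\delta I_t\big(\hat y_t-(\lambda_t-\bar\lambda)^\top\hat a_t\big).$$
By (5) and $\sigma\|\lambda_t-\bar\lambda\|\le R_t$, we have $\mathbb E_t|(\lambda_t-\bar\lambda)^\top\hat a_t|\le2R_t$.

Write $r_t=p(x_t)+v_t$, where $v_t=J_t^\top(\lambda_t-\lambda^*(x_t))$. Lemma 1(ii) gives $\|v_t\|\le R_t+2D_t$. We always have $I_t\hat y_t\le0$. By Theorem 1, $I_t\hat y_t=\min\{\hat y_t,0\}$ on $\mathcal G_t\cap\{\|\xi_t\|\le\sigma/2\}$. With $Y=p(x_t)^\top u_t$, it follows that
$$I_t\hat y_t\le\min\{Y,0\}\mathbf 1_{\mathcal G_t}+|Y|\,\mathbf 1\{\|\xi_t\|>\sigma/2\}+|v_t^\top u_t|+|\omega_t|.$$

Because $J_tp(x_t)=0$, the Gaussian $Y$ is independent of $J_tu_t$, and hence of $\mathcal G_t$. The first term therefore has mean at most $-P_t/(10\sqrt{2\pi})\le-P_t/26$. By (5), the event in the second term has probability at most $16\nu^2/H_f^2$. By Cauchy–Schwarz, that term has mean at most $4\nu$. The last two terms have means at most $\|v_t\|$ and $2\nu$. Using $P_t\ge P_s-3D_t$ from Lemma 1(ii), we obtain
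$$\mathbb E_t\mathcal L(x_{t+1},\bar\lambda)-\mathcal L(x_t,\bar\lambda)\le\delta\Big(-\frac{P_s}{26}+3R_t+C(D_t+\nu)\Big).\tag{7}$$

At the start of the block, $\mathcal L(x_s,\bar\lambda)=\Phi(x_s)$. At its end, Lemma 1(ii), (3) and $\chi^2m\le W$ give
$$\Phi(x_{s+W})-\mathcal L(x_{s+W},\bar\lambda)\le\frac{2D_{s+W}}{\sigma}\,w\sqrt m\le C\delta WD_{s+W}.$$
Sum (7) over $s\le t<s+W$ and apply Lemma 1(i) and (iii). $\blacksquare$

### C. Convergence Rate

**Theorem 3 (Evaluation complexity).** Let Assumptions 1 and 2 hold, let $\varepsilon\le H_f$, and run Algorithm 1 with the parameters (4). Then every iterate is $\eta$-feasible. There is a universal $C_0$ such that
$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(x_t)+J(x_t)^\top\lambda_t\|\le\varepsilon$$
whenever
$$T\ge C_0\left(\frac{L\Delta\,(n+\chi^2m)}{\varepsilon^2}+\frac{\chi H\Delta\sqrt m}{\eta\,\varepsilon}+\frac{\chi^2mH_f}{\varepsilon}\right).$$
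With probability at least $1-2Te^{-2m}$, all rejected trial points are $\eta$-feasible as well.

*Proof.* Feasibility of the iterates is (3). Let $V_s=\Phi(x_s)+8\delta We_s$. Theorem 2 and Lemma 1(iii) give
$$\mathbb E_sV_{s+W}-V_s\le\delta W\Big(-\frac{P_s}{26}-e_s+C(\sqrt{\kappa_1}P_s+\nu)\Big)\le\delta W\Big(-\frac{P_s}{30}-e_s+C\nu\Big)$$
for small enough $\kappa_1$. For small $\kappa_1$, Lemma 1 also gives
$$\frac1W\sum_{t=s}^{s+W-1}\mathbb E_s\|r_t\|\le2P_s+e_s+C\nu.$$
If $W$ divides $T$, we combine these two bounds and sum over blocks:
$$\frac1T\sum_{t<T}\mathbb E\|r_t\|\le\frac{60\,(V_0-\mathbb EV_T)}{\delta T}+C\nu.$$
Here $V_0\le f(x_0)+8\delta WH_f$. Also $V_T\ge f(x_0)-\Delta-\Lambda w\sqrt m$, and $\Lambda w\sqrt m\le C\delta WH_f$. Thus
$$\frac1T\sum_{t<T}\mathbb E\|r_t\|\le C\Big(\frac{\Delta}{\delta T}+\frac{WH_f}{T}+\nu\Big).$$
The same bound holds for every $T\ge W$, since rounding $T$ up to a multiple of $W$ costs a factor of at most two. Choose $\kappa_2$ so that $C\nu\le\varepsilon/2$, and substitute the values of $\delta$ and $W$.

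For the last claim, Gaussian concentration gives $\|J_tu_t\|\le3H\sqrt m$ and $\|u_t\|\le3\sqrt n$, except with probability $2e^{-2m}$. In that case $\|\hat a_t\|\le4H\sqrt m$, so $\|h(x_t')\|_\infty\le2w\le\eta$. A union bound over $t$ finishes the proof. $\blacksquare$

**Remark 1 (On the subspace dimension).** A KKT gap of $\varepsilon$ only asks for $\eta=\varepsilon$. With the constants of the assumptions fixed, Theorem 3 then gives $O(n/\varepsilon^2)$ evaluations for every $m\le n$. This is the order of full-space finite-difference SQP, obtained with $d=1$ and without storing a Jacobian.

### D. Inequality Constraints

In this subsection $m$ counts all constraints, and $J$ is the Jacobian of $(h,g)$.

**Assumption 3 (Uniform linear independence).** For some $\zeta>0$, we have $h(x_0)=0$ and $g(x_0)\le-\zeta\mathbf 1$. At every $x$ with $\|h(x)\|_\infty\le\zeta$ and $g(x)\le0$,
$$f(x)\ge f(x_0)-\Delta,\qquad\|\nabla f(x)\|\le H_f,\qquad\|J(x)\|\le H,\qquad J_AJ_A^\top\succeq\sigma^2I.$$
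Here $0<\sigma\le H$, and $J_A$ consists of the equality rows of $J(x)$ and the rows with $g_i(x)\ge-\zeta$.

**Theorem 4 (Exactly feasible inequalities).** Let Assumptions 1 and 3 hold, with $\varepsilon\le m^{-1/2}$ and $\eta\le\min\{\varepsilon,\zeta/4\}$. Apply Algorithm 1 to problem (8) below. Every iterate has $g(x_t)\le0$ and $\|h(x_t)\|_\infty\le\eta$. After
$$O\!\left(\frac{n+m}{\varepsilon^2}+\frac{\sqrt m}{\eta\varepsilon}\right)$$
evaluations, with probability at least $3/4$, it yields a triple with KKT gap $O(\varepsilon)$. The implied constants depend only on the constants in the two assumptions.

*Proof.* Let $a=\zeta/(3H)$. Define nonnegative $C^1$ functions on $\mathbb R$ by $\varphi(0)=0$, $\rho(2a)=0$ and
$$\varphi'(v)=H\min\{[v/a]_+,1\},\qquad\rho'(v)=-2\varepsilon\min\{[2-v/a]_+,1\}.$$
Note that $\varphi(2a)=\zeta/2$. With one new variable per inequality, consider
$$\min_{x,v}\ f(x)+\sum_i\rho(v_i)\quad\text{s.t.}\quad h(x)=0,\quad g_i(x)+\eta+\varphi(v_i)=0.\tag{8}$$
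Its $\eta$-feasible points satisfy $-2\eta\le g_i(x)+\varphi(v_i)\le0$, and hence $g(x)\le0$.

We check Assumptions 1 and 2 for (8). The Lipschitz constants grow by at most $2/a$ and $H/a$. The objective gradient has norm at most $H_f+2$. The point $x_0$ extends to a feasible point with all $v_i>2a$. There $\rho$ vanishes, so $\Delta$ is unchanged.

At an $\eta$-feasible point, the new Jacobian $\tilde J$ has norm at most $\sqrt2H$. If $g_i(x)<-\zeta$, then $\varphi(v_i)>\zeta/2$, so $\varphi'(v_i)=H$. Split $y\in\mathbb R^m$ into $y_A$ and the remaining part $y_I$. Then
$$\|\tilde J^\top y\|^2\ge\|J^\top y\|^2+H^2\|y_I\|^2,\qquad\sigma\|y_A\|\le\|J^\top y\|+H\|y_I\|.$$
Hence $\|\tilde J^\top y\|\ge\sigma\|y\|/\sqrt3$.

Apply Theorem 3 with target $\varepsilon/4$. With probability at least $3/4$, the output $(x,v,\lambda,\mu)$ satisfies
$$\|\nabla f+J_h^\top\lambda+J_g^\top\mu\|\le\varepsilon,\qquad\|\tau\|\le\varepsilon,\quad\text{where }\tau_i=\mu_i\varphi'(v_i)+\rho'(v_i).$$
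There are three cases.

- If $v_i\le a$, then $\mu_i\varphi'(v_i)\ge\varepsilon$, so $\mu_i>0$.
- If $a<v_i\le2a$, then $H\mu_i\ge-|\tau_i|$.
- If $v_i>2a$, then $H|\mu_i|=|\tau_i|$.

Set $\hat\mu_i=[\mu_i]_+$ when $v_i\le2a$, and $\hat\mu_i=0$ otherwise. Then $H\|\hat\mu-\mu\|\le\varepsilon$, so $(x,\lambda,\hat\mu)$ has stationarity residual at most $2\varepsilon$. When $\hat\mu_i>0$, we have $\varphi(v_i)\le2a\varphi'(v_i)$ and $\hat\mu_i\varphi'(v_i)\le3\varepsilon$. Therefore
$$\hat\mu_i|g_i(x)|\le2\eta\|\mu\|+6a\varepsilon=O(\varepsilon),$$
because the algorithm keeps $\|\mu\|\le\sqrt3(H_f+2)/\sigma$. $\blacksquare$

## V. Lower Bounds and Optimal Speed

### A. Nonlinear Programming

**Theorem 5 (Lower bound).** Let $n>m\ge4$, $1\le d\le m-2$ and $2\varepsilon\le\min\{H_f,\sqrt{\ell_f\Delta}\}$. Suppose that an oblivious $d$-subspace method solves, in $T$ iterations, every problem satisfying Assumptions 1 and 2. Then
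$$dT\ge\frac{H\Delta\sqrt{m-d-1}}{70\,\eta\,\varepsilon}-m.$$
This holds even if the steps are chosen with full knowledge of the problem and of all future subspaces.

*Proof.* Take a Haar-distributed orthogonal matrix, independent of the subspaces. Let $v^\top$ be its first row, and let $A$ consist of its next $m$ rows. Set
$$x_0=0,\qquad h(x)=HAx,\qquad f(x)=F(v^\top x).$$
Here $F'=-2\varepsilon$ up to the point $D=\Delta/(4\varepsilon)$. After that, $F'$ rises with slope $\ell_f$ until it reaches zero, and then stays zero. We have $F(0)-\inf F=\Delta/2+2\varepsilon^2/\ell_f\le\Delta$, so both assumptions hold. Every $\varepsilon$-stationary point has $v^\top x>D$.

For a fixed subspace $S$ of dimension $k\le m-2$, let
$$Z(S)=\sup\{v^\top y:\ y\in S,\ \|Ay\|\le1\}.$$
The rotated subspace is distributed as the range of a Gaussian $n\times k$ matrix. So $Z(S)$ is distributed as $\|q\|$ in (2), and $\mathbb EZ(S)\le\sqrt{k/(m-k-1)}$.

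Cut the iterations into blocks of length $j=\max\{1,\lfloor m/(2d)\rfloor\}$. The subspaces of a block span a subspace $S$ of dimension at most $jd$. Any two $\eta$-feasible points satisfy $\|A(x-x')\|\le2\eta\sqrt m/H$. Thus, on a successful run, $v^\top x$ rises by at most $2\eta\sqrt m\,Z(S)/H$ within that block, and these amounts must add up to at least $D$. Taking expectations gives
$$\frac{\Delta}{6\varepsilon}=\frac23D\le\frac{2\eta\sqrt m}{H}\Big\lceil\frac Tj\Big\rceil\sqrt{\frac{jd}{m-jd-1}}.$$

If $d\le m/2$, then $m/4\le jd\le m/2$. The last factor is then at most $\sqrt2$, and $\lceil T/j\rceil\le4dT/m+1$. This gives $dT\ge H\Delta\sqrt m/(48\sqrt2\,\eta\varepsilon)-m/4$.

If $d>m/2$, then $j=1$, and we get $dT\ge H\Delta\sqrt{m-d-1}/(12\sqrt2\,\eta\varepsilon)$. $\blacksquare$

The first term of (1) is already necessary without constraints. Let $b=\min\{\ell_f\Delta,H_f^2\}/\varepsilon^2$. Xia and Yuan [7] prove that, if $b\ge C$ and $n'\ge Cb\log(2+b)$, then every randomized algorithm needs $\Omega(n'b)$ exact evaluations to find an $\varepsilon$-stationary point with probability $2/3$. Their bound is over $H_f$-Lipschitz, $\ell_f$-smooth functions on $\mathbb R^{n'}$ with initial gap at most $\Delta$.

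Define the *cost* of a method as the larger of $dT$ and its number of evaluations.

**Corollary 1 (Optimal complexity).** Fix the constants in Assumptions 1 and 2. Let $\varepsilon$ be small, $n>m\ge4$ and $d\le m/2$. Suppose that either

- $\eta\le\varepsilon\sqrt m/n$, or
- $m\le n/2$ and $n\ge C'\varepsilon^{-2}\log(1/\varepsilon)$, for a suitable $C'$ depending on the fixed constants.

Among oblivious $d$-subspace methods that access the problem through evaluations, the least worst-case cost is
$$\Theta\!\left(\frac n{\varepsilon^2}+\frac{\sqrt m}{\eta\,\varepsilon}\right).$$

*Proof.* For the upper bound, regard $d$ consecutive iterations of Algorithm 1 as one. Then use Theorem 3 with target $\varepsilon/3$, and Markov's inequality.

In the first case the second term dominates both the first term and the additive $m$ in Theorem 5, which therefore gives the lower bound. In the second case, combine Theorem 5 with [7]. For the latter, take objectives in $n'=n-m$ variables, and let $h$ be $H$ times the remaining $m$ coordinates. $\blacksquare$

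### B. The Corridor Problem

Now consider maximizing one coordinate while $m$ other coordinates $z$ stay small, using independent uniformly random $d$-dimensional subspaces. At time $t$, a policy sees a fresh Gaussian pair $(c_t,B_t)$ as in (2), with $k=d$. It chooses $\alpha_t\in\mathbb R^d$, gains $c_t^\top\alpha_t$, and moves to $z_{t+1}=z_t+B_t\alpha_t$. It may use the past and may randomize, including in its choice of $z_0$. Its *speed* is the progress per direction,
$$\limsup_{T\to\infty}\frac1{dT}\,\mathbb E\sum_{t<T}c_t^\top\alpha_t .$$

For a bounded open set $K\subset\mathbb R^m$, let $v_d(K)$ be the supremum of the speeds of policies that keep $z_t\in K$ for all $t$. Let
$$\lambda_{\mathrm D}(K)=\inf\Big\{\int\|\nabla\psi\|^2:\ \psi\in C_c^\infty(K),\ \int\psi^2=1\Big\}$$
be its principal Dirichlet eigenvalue.

**Theorem 6 (Optimal speed).** Let $1\le d\le m-2$.

(a) Among policies with $\mathbb E\|z_t\|^2\le m\eta^2$ for all $t$, the largest speed is exactly $\eta/\sqrt{m-d-1}$.

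(b) For every bounded open $K$, we have $v_d(K)\ge1/\big(2\sqrt{\lambda_{\mathrm D}(K)}\big)$.

(c) For the cube this bound is asymptotically exact. As $d/m\to0$,
$$v_d\big((-\eta,\eta)^m\big)=(1+o(1))\,\frac{\eta}{\pi\sqrt m}.$$

*Proof.* (a) Let $\Pi_t$ project onto the range of $B_t$, and let $q_t$ be as in (2). Choosing $\alpha_t$ is the same as choosing $y_t$ in that range and setting $z_{t+1}=(I-\Pi_t)z_t+y_t$. The gain is $q_t^\top(y_t-z_t)$, and $\mathbb Eq_t^\top z_t=0$. Moreover,
$$\mathbb E\|z_{t+1}\|^2=(1-d/m)\,\mathbb E\|z_t\|^2+\mathbb E\|y_t\|^2.$$
Hence $\sum_{t<T}\mathbb E\|y_t\|^2\le(dT+m)\eta^2$. By Cauchy–Schwarz and (2), the expected total gain is at most $\eta\sqrt{dT(dT+m)/(m-d-1)}$. This proves the upper bound on the speed.

The policy $z_0=0$, $y_t=\eta\sqrt{m-d-1}\,q_t$ has $\mathbb E\|y_t\|^2=d\eta^2$, so it is admissible. It attains the bound.

(b) We may use the $d$ columns one after another, so it suffices to treat $d=1$. Fix $\psi$ as in the definition of $\lambda_{\mathrm D}$, and draw $z_0$ with density $\psi^2$. Given the current point $z$ and the pair $(c,b)$, let $F$ be the distribution function of the density proportional to $\alpha\mapsto\psi^2(z+\alpha b)$. Choose
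$$\alpha=F^{-1}(F_0(c)),$$
where $F_0$ is the standard normal distribution function.

Since $F_0(c)$ is uniform and independent of $(z,b)$, this is a hit-and-run step [14] whose random seed is the slope of the objective. It preserves the density $\psi^2$, so the iterates stay in $K$. By Lemma 2, $\mathbb E[c\alpha\mid z,b]\ge I^{-1/2}$, where
$$I=\frac{4\int(b^\top\nabla\psi(z+\alpha b))^2\,d\alpha}{\int\psi^2(z+\alpha b)\,d\alpha}.$$
Integrating over the lines parallel to $b$, and then over $b$, gives $\mathbb EI\le4\int\|\nabla\psi\|^2$. Apply Jensen's inequality and optimize over $\psi$.

(c) By scaling, take $\eta=1$. The cube has $\lambda_{\mathrm D}=m\pi^2/4$, so (b) gives the lower bound.

For the upper bound, fix $a\in(0,\pi/2)$. Put $U(z)=-\sum_i\log\cos(az_i)$ and $\beta=1/(a\sqrt m)$. By Lemma 3, every policy satisfies
$$\mathbb E\,c_t^\top\alpha_t\le\beta\,\mathbb E[U(z_{t+1})-U(z_t)]+(1+o(1))\,d\beta/2.$$
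The function $U$ is bounded on the cube. Summing over $t$ therefore bounds the speed by $(1+o(1))/(2a\sqrt m)$. Since $a<\pi/2$ was arbitrary, the claim follows. $\blacksquare$

## VI. Conclusion and Future Work

The subspace dimension of a constrained zeroth-order method need not grow with the number of constraints. One direction per step attains the unconstrained evaluation complexity while keeping violations of order $\varepsilon\sqrt m/n$. Smaller violations cost $\sqrt m/(\eta\varepsilon)$ evaluations, and no oblivious subspace of dimension at most $m/2$ reduces this order.

It remains open whether the same rate holds with linear memory under a Mangasarian–Fromovitz condition alone, and whether the factors of $\chi$ in Theorem 3 can be removed. The constants in (4) are conservative and the method has not been tested numerically. A practical version should adapt $\delta$ to the observed acceptance rate.

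## References

[1] R. Zhang and G. Zardini, "Random-subspace sequential quadratic programming for constrained zeroth-order optimization," arXiv:2604.02202, 2026.

[2] R. Zhang, G. Zardini, A. Ozdaglar, J. Shamma, and N. Li, "Zeroth-order constrained optimization from a control perspective via feedback linearization," arXiv:2509.24056, 2025.

[3] R. Nozawa, P.-L. Poirion, and A. Takeda, "Randomized subspace gradient method for constrained optimization," arXiv:2307.03335, 2023.

[4] Y. Nesterov and V. Spokoiny, "Random gradient-free minimization of convex functions," *Found. Comput. Math.*, 2017.

[5] Z. Li, P.-Y. Chen, S. Liu, S. Lu, and Y. Xu, "Zeroth-order optimization for composite problems with functional constraints," *AAAI*, 2022.

[6] A. Nguyen and K. Balasubramanian, "Stochastic zeroth-order functional constrained optimization: Oracle complexity and applications," *INFORMS J. Optim.*, 2023.

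[7] Y. Xia and X.-T. Yuan, "On global joint lower bounds in zeroth-order nonconvex optimization," arXiv:2610.19652, 2026.

[8] I. Rechenberg, *Evolutionsstrategie*. Frommann-Holzboog, 1973.

[9] N. Bansal and J. Spencer, "On-line balancing of random inputs," *Random Struct. Algorithms*, vol. 57, pp. 879–891, 2020.

[10] G. Smirnov and R. Vershynin, "Discrepancy and Fisher information," arXiv:2605.13107, 2026.

[11] R. Fletcher, "A class of methods for nonlinear programming with termination and convergence properties," in *Integer and Nonlinear Programming*. North-Holland, 1970.

[12] B. Widrow and M. E. Hoff, "Adaptive switching circuits," *IRE WESCON Convention Record*, 1960.

[13] D. V. Arnold and J. Porter, "Towards an augmented Lagrangian constraint handling approach for the (1+1)-ES," *GECCO*, 2015.

[14] R. L. Smith, "Efficient Monte Carlo procedures for generating points uniformly distributed over bounded regions," *Oper. Res.*, 1984.

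[15] R. J. Muirhead, *Aspects of Multivariate Statistical Theory*. Wiley, 1982.

[16] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018.

## Appendix

**Lemma 1 (Multiplier tracking).** Fix $s$, let $\bar\lambda=\lambda^*(x_s)$, and define $D_t$ and $R_t$ by (6). If $\kappa_1$ is small enough, the following hold for $s\le t\le s+W$.

(i) $\mathbb E_sD_t^2\le4\nu^2$.

(ii) $\|J_t^\top(\bar\lambda-\lambda^*(x_t))\|\le2D_t$, $\ P_t\ge P_s-3D_t$, and $\|r_t\|\le P_s+D_t+R_t$.

(iii) With $\Gamma=C(\sqrt{\kappa_1}P_s+\nu)$,
$$\frac1W\sum_{t=s}^{s+W-1}\mathbb E_sR_t\le e_s+\Gamma,\qquad\mathbb E_se_{s+W}\le\frac{e_s}2+\Gamma.$$

*Proof.* (i) The increment of $x_t$ is $\delta I_tu_t$. Its conditional mean has norm at most $\delta$, because $|\mathbb E_t[I_t\,v^\top u_t]|\le1$ for every unit vector $v$. Its conditional second moment is at most $\delta^2n$. Splitting $x_t-x_s$ into a drift and a martingale gives
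$$(\mathbb E_sD_t^2)^{1/2}\le L\delta(W+\sqrt{nW})\le2\nu.$$

(ii) Let $\bar r=r(x_t,\bar\lambda)$, so that $\|\bar r-p(x_s)\|\le D_t$. The decomposition
$$\bar r=p(x_t)+J_t^\top(\bar\lambda-\lambda^*(x_t))$$
is orthogonal. Its second term equals $J_t^+J_t\bar r$, where $J_t^+$ is the pseudoinverse. Since $J_sp(x_s)=0$,
$$J_t^+J_t\bar r=J_t^+(J_t-J_s)p(x_s)+J_t^+J_t(\bar r-p(x_s)).$$
The norm of this vector is at most $\Lambda\ell_h\|x_t-x_s\|+D_t\le2D_t$. The other two claims follow from the triangle inequality and $r_t=\bar r+J_t^\top(\lambda_t-\bar\lambda)$.

(iii) Let $a_t=\|\lambda_t-\bar\lambda\|$ and $v=J_t^\top(\lambda_t-\bar\lambda)$, so that $\sigma a_t\le R_t=\|v\|$. Since $v$ is orthogonal to $p(x_t)$, part (ii) gives $r_t^\top v\ge R_t^2-2D_tR_t$. By (5) and Cauchy–Schwarz,
$$\mathbb E_t\big[\hat y_t(\lambda_t-\bar\lambda)^\top\hat a_t\big]\ge r_t^\top v-2\nu R_t-(\|r_t\|+2\nu)\frac{2\nu R_t}{H_f}\ge\frac34R_t^2-C(D_t^2+\nu^2).$$
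The last step uses $\|r_t\|\le H_f+D_t+R_t$, $\nu\le H_f/16$ and Young's inequality. Gaussian fourth moments, (5) and part (ii) also give
$$\mathbb E_t\big[\hat y_t^2\|\hat a_t\|^2\big]\le CmH^2\,(P_s^2+R_t^2+D_t^2+\nu^2).$$

The projection in Step 4 is nonexpansive and fixes $\bar\lambda$, and $\theta mH^2=\kappa_1$. So, for small $\kappa_1$,
$$\mathbb E_ta_{t+1}^2\le a_t^2-\theta R_t^2+C\theta\,(\kappa_1P_s^2+D_t^2+\nu^2).$$
By (i), with $\Gamma_0=C(\sqrt{\kappa_1}P_s+\nu)$,
$$\mathbb E_sa_{t+1}^2\le\mathbb E_sa_t^2-\theta\,\mathbb E_sR_t^2+\theta\Gamma_0^2.\tag{9}$$

Sum (9) over the block. Since $\theta W\ge2/\sigma^2$ and $\sigma a_s=e_s$, we get $W^{-1}\sum_t\mathbb E_sR_t^2\le e_s^2+\Gamma_0^2$. This implies the first claim.

Next, substitute $R_t\ge\sigma a_t$ in (9) and iterate. Since $(1-\theta\sigma^2)^W\le1/4$, we get $\sigma^2\mathbb E_sa_{s+W}^2\le e_s^2/4+\Gamma_0^2$. Part (ii) gives $e_{s+W}\le\sigma a_{s+W}+2D_{s+W}$. The second claim follows with $\Gamma=\Gamma_0+4\nu$. $\blacksquare$

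**Lemma 2 (Gain of a monotone step).** Let $\psi\in C_c^\infty(\mathbb R)$ with $\int\psi^2=1$. Let $F$ be the distribution function of $\psi^2$, and let $I=4\int(\psi')^2$. If $c$ is standard normal and $\alpha=F^{-1}(F_0(c))$, then $\mathbb E[c\alpha]\ge I^{-1/2}$.

*Proof.* All integrals below are over the bounded interval on which $0<F<1$. There $Y=F_0^{-1}\circ F$ is smooth, $Y'F_0'(Y)=\psi^2$, and $\int Y^2\psi^2=1$. We have $\{\alpha>t\}=\{c>Y(t)\}$ and $\mathbb E[c\,\mathbf 1\{c>y\}]=F_0'(y)$. Fubini's theorem therefore gives $\mathbb E[c\alpha]=\int F_0'(Y)$.

By Cauchy–Schwarz, $\psi^2\le\sqrt{I\min\{F,1-F\}}$, so $Y\psi^2$ tends to zero at both endpoints. Integration by parts gives $\int Y'\psi^2=-2\int Y\psi\psi'\le\sqrt I$. Finally,
$$1=\Big(\int\psi^2\Big)^2\le\int F_0'(Y)\int\frac{\psi^4}{F_0'(Y)}=\mathbb E[c\alpha]\int Y'\psi^2\le\mathbb E[c\alpha]\sqrt I.\qquad\blacksquare$$

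**Lemma 3 (One step in the cube).** Fix $a\in(0,\pi/2)$. Let $K=(-1,1)^m$, $U(z)=-\sum_i\log\cos(az_i)$ and $\beta=1/(a\sqrt m)$. For $z\in K$ and a Gaussian pair $(c,B)$ with $d$ columns, let
$$X=\sup\big\{c^\top\alpha-\beta\,(U(z+B\alpha)-U(z)):\ z+B\alpha\in K\big\}.$$
As $d/m\to0$, we have $\mathbb EX\le(1+o(1))\,d\beta/2$, uniformly in $z$.

*Proof.* Let $k_i=\partial_i^2U(z)=a^2+(\partial_iU(z))^2$. These numbers lie in $[a^2,a^2/\cos^2a]$. Put
$$\bar k=\sum_ik_i=a^2m+\|\nabla U(z)\|^2,\qquad N=\|c-\beta B^\top\nabla U(z)\|.$$
Then
$$\mathbb EN^2=d\,(1+\beta^2\|\nabla U(z)\|^2)=d\beta^2\bar k=O(d).$$
The expression inside the supremum is at most $N\|\alpha\|-\beta\mathcal R(B\alpha)$, where
$$\mathcal R(y)=U(z+y)-U(z)-\nabla U(z)^\top y\ge a^2\|y\|^2/2.$$

Fix $\tau\in(0,1)$. The second derivative of $-\log\cos(a\,\cdot)$ is positive and uniformly continuous on $[-1,1]$. Each summand of $\mathcal R$ increases as $y_i$ moves away from zero. So there is $t_0>0$, depending only on $a$ and $\tau$, such that for $z+y\in K$,
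$$\mathcal R(y)\ge\frac{1-\tau}2\sum_ik_i\min\{y_i^2,t_0^2\}.\tag{10}$$

Choose $M$ with $\mathbb E\min\{G^2,M^2\}\ge1-\tau/2$ for a standard normal $G$. Let $b_i^\top$ be the rows of $B$. Let $\mathcal E$ be the event that

- $\sigma_{\min}(B)\ge\sqrt m/2$,
- $N^2\le\sqrt{dm}$, and
- $\sum_ik_i\min\{(b_i^\top v)^2,M^2\}\ge(1-\tau)\bar k$ for every unit vector $v\in\mathbb R^d$.

Each condition has probability $1-o(1)$, uniformly in $z$. The first is the standard bound on the least singular value of a Gaussian matrix [16]. The second follows from Markov's inequality. For the third, the summands are $O(M)$-Lipschitz functions of $b_i^\top v$. Symmetrization and the contraction inequality [16] therefore bound the expected largest deviation of the sum from its mean by $O(M\sqrt{md})=o(\bar k)$.

On $\mathcal E$, every $\alpha$ at which the expression is nonnegative satisfies $\|\alpha\|\le8N/(a\sqrt m)=o(1)$. Once this is below $t_0/M$, (10) gives $\mathcal R(B\alpha)\ge(1-\tau)^2\bar k\|\alpha\|^2/2$ for all such $\alpha$. Thus
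$$\mathbb E[X\mathbf 1_{\mathcal E}]\le\frac{\mathbb EN^2}{2\beta(1-\tau)^2\bar k}=\frac{d\beta}{2(1-\tau)^2}.$$

To handle the complement of $\mathcal E$, let $\Pi$ project onto the range of $B$. By (2) and $\mathcal R(y)\ge a^2\|y\|^2/2$, we always have
$$0\le X\le\frac{\|q-\beta\Pi\nabla U(z)\|^2}{2\beta a^2}.$$
The relevant fourth moments are
$$\mathbb E\|q\|^4=\frac{d(d+2)}{(m-d-1)(m-d-3)},\qquad\mathbb E\|\Pi\nabla U(z)\|^4=\frac{d(d+2)}{m(m+2)}\|\nabla U(z)\|^4.$$
Since $\beta\|\nabla U(z)\|=O(1)$, they give $(\mathbb EX^2)^{1/2}=O(d/(m\beta))=O(d\beta)$. By Cauchy–Schwarz, $\mathbb E[X\mathbf 1_{\mathcal E^c}]=o(d\beta)$. As $\tau$ was arbitrary, the lemma follows. $\blacksquare$
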